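\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title[No curse of dimensionality for nonlinear stable PIDEs]
{No Curse of Dimensionality for Pure-Jump PIDEs with a Smooth, Uniformly Parabolic Nonlinearity in the Fractional Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the fully nonlinear partial integro-differential equation $\partial_tu=F(t,x,u,Iu)$ on $\R^d$, where $I$ is an isotropic stable generator of any order in $(0,2)$ plus a finite jump part. We assume that $F$ is $C^{1,1}$ and uniformly increasing in $Iu$, that the initial value is $C^2$, and that the data obey derivative bounds independent of $d$. No convexity, smallness or short time horizon is required. We prove that $u$ and $Iu$ can be computed at any point, with root mean square error $\varepsilon$, from $C_\delta\varepsilon^{-2-\delta}$ evaluations of the data. Here $\delta>0$ is arbitrary, $C_\delta$ does not depend on $d$, and the exponent $2$ cannot be lowered. If the data have ReLU approximations of polynomial size and the finite jump part has a polynomially bounded moment, then one network of polynomial size approximates both $u$ and $Iu$. The key step is a dimension-free H\"older estimate for $Iu$. We show that this estimate is false at order two.
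\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the cost of solving high-dimensional partial integro-differential equations (PIDEs) whose nonlinearity acts on the nonlocal term. Ye and Wang \cite{YW} train a single neural network for
\begin{equation}\label{eq:YW}
\begin{gathered}
-\partial_tu-\mathcal Lu-f(t,x,u,\sigma^\top\nabla_xu,Iu)=0,\\
Iu=\int_E\big[u(t,x+\beta(t,x,e))-u(t,x)\big]\lambda(de),
\end{gathered}
\end{equation}
where $\mathcal L$ generates a jump diffusion with L\'evy measure $\lambda$. In the standard theory \cite{BBP}, the increment inside $I$ carries a weight that vanishes for small jumps, so that $I$ is of lower order. In \eqref{eq:YW} there is no such weight. If $\lambda$ is infinite and $\sigma=0$, then $I$ is the principal part of the equation, and the equation is \emph{fully nonlinear}. The estimates in \cite{YW} involve $\lambda(E)$ and do not reach this case. We ask whether $u$ and $Iu$ can nevertheless be computed, and represented by one network, without the curse of dimensionality.

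For semilinear equations much is known. Multilevel Picard (MLP) approximations solve semilinear heat equations at cost polynomial in $d$ and $1/\varepsilon$ (see, e.g., \cite{EHJK,HJKNW,GJW}, and \cite{PT} for recent work on gradient-dependent nonlinearities). They also yield networks of polynomial size \cite{HJKN}. For PIDEs, Gonon and Schwab \cite{GS} treat linear equations, and \cite{NW,NNW} treat nonlinearities $f(t,x,u)$.

In these results the operator of highest order enters linearly. Deep learning schemes allow more general nonlocal terms, but their guarantees are expressed through network approximation errors \cite{Ca,JM} or concern linear equations \cite{DGC}. Probabilistic methods for fully nonlinear equations (see, e.g., \cite{FTW,BEJ,NPP}) rely on conditional expectations that still have to be computed, on successful training, or on integrability conditions for a branching process.

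We treat \eqref{eq:YW} without diffusion, when $I$ is an isotropic stable generator of order $2\alpha\in(0,2)$ plus a finite jump part. We assume uniform parabolicity, a $C^{1,1}$ nonlinearity, a $C^2$ initial value and dimension-free bounds on the data; see \ref{A1}--\ref{A4}. Under these assumptions we prove the following.
\begin{itemize}
\item The pair $(u,Iu)$ satisfies H\"older estimates whose exponent and constant do not depend on $d$ (Theorem \ref{thm:reg}).
\item An MLP scheme computes $(u,Iu)$ at a point with error $\varepsilon$ from $C_\delta\varepsilon^{-2-\delta}$ evaluations of the data, where $C_\delta$ does not depend on $d$ (Theorem \ref{thm:main}). This is the rate of \cite{HJKNW} for semilinear heat equations.
\item Under an approximation and moment hypothesis on the data, one ReLU network of polynomial size approximates $(u,Iu)$ (Corollary \ref{cor:nn}).
\end{itemize}
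The nonlinearity may be large and nonconvex, the horizon is arbitrary, and nothing is assumed about the solution. To our knowledge, no bound polynomial in $d$ and $1/\varepsilon$ was previously available for equations that are nonlinear in the fractional Laplacian.

The main new idea lies in the regularity estimate. H\"older continuity in a fixed dimension is well known for such equations (see, e.g., \cite{Si,AC,VPQR}), with constants that are allowed to depend on $d$. An isotropic stable process is a Brownian motion run by a stable clock. We condition on the \emph{whole Brownian path}. What remains is a one-dimensional equation for the clock, in which $d$ no longer appears. To this equation we apply the exit distribution argument of Bass and Levin \cite{BL}; see \cite{CZ} for a parabolic version and \cite{KSS} for estimates with truncated kernels. For a constant coefficient, the dimension-free estimate reflects the classical analyticity of subordinate semigroups \cite{CK}.

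Like the method of \cite{YW}, our scheme rests on a first-order Taylor expansion. We expand the nonlinearity instead of the solution, and we keep the remainder. V\'azquez, de Pablo, Quir\'os and Rodr\'iguez \cite{VPQR} used this expansion to prove higher regularity. We truncate its increments at the level given by the H\"older estimate. This turns the fully nonlinear equation into a random contraction, to which the MLP principle applies.

Section \ref{sec:scheme} derives the scheme, and Section \ref{sec:analysis} contains its analysis. Section \ref{sec:examples} gives examples, shows that the exponent $2$ is optimal, and shows that the regularity estimate fails for the ordinary Laplacian.

\section{A multilevel scheme with frozen jump intensity}\label{sec:scheme}

We first write $(u,Iu)$ as an expectation involving its own values. We then truncate this formula and iterate it.

\subsection{PIDEs}
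Fix $\alpha\in(0,1)$, $T>0$ and $K\ge1$. Let $\cB$ be the space of bounded uniformly continuous functions on $\R^d$, with supremum norm $\|\cdot\|$. Let $B$ be a standard Brownian motion in $\R^d$, and put
\[
P_r\varphi(x)=\E\varphi(x+B_r),\qquad
\nu(dr)=c_\alpha r^{-1-\alpha}dr,\qquad c_\alpha=\frac{\alpha}{\Gamma(1-\alpha)}.
\]
Let $\bar S$ be an independent stable subordinator with L\'evy measure $\nu$. The semigroup $Q_s\varphi(x)=\E\varphi(x+B_{\bar S_s})$ on $\cB$ has generator
\[
A=-\big(-\tfrac12\Delta\big)^\alpha=\int_0^\infty(P_r-1)\,\nu(dr).
\]
Given a random pair $(\chi,e)\in\R\times\R^d$ with $\chi$ bounded, let
\[
I=A+J,\qquad J\varphi(x)=\E\big[\chi\,(\varphi(x+e)-\varphi(x))\big].
\]
We consider
\begin{equation}\label{eq:PIDE}
\partial_tu=F(t,x,u,Iu)\quad\text{on }[0,T]\times\R^d,\qquad u(0,\cdot)=g.
\end{equation}
This is \eqref{eq:YW} with time reversed, $\sigma=0$, $\beta=e$, $\mathcal L=I$ and $F(t,x,y,i)=i+f(T-t,x,y,0,i)$. A \emph{solution} is a function $u\in C^1([0,T];\cB)$ with values in the domain $D(A)$ that satisfies \eqref{eq:PIDE}. We write
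\[
w=Iu,\qquad v=(u,w),
\]
and $p=(y,i)$ for the last two arguments of $F$. Throughout, $1/K\le F_i\le K$.

\subsection{Stochastic representation}
Let $\Theta$ be uniform on $(0,\pi)$, $\cE$ standard exponential and $G$ standard Gaussian in $\R^d$, all independent. By Kanter's formula \cite{Ka},
\[
S=\frac{\sin(\alpha\Theta)}{(\sin\Theta)^{1/\alpha}}
\Big(\frac{\sin((1-\alpha)\Theta)}{\cE}\Big)^{(1-\alpha)/\alpha}
\]
has the law of $\bar S_1$. For $s>0$ and $a\ge1/K$ put
\[
r_s=(s/K)^{1/\alpha}S,\qquad x_s=x+\sqrt{r_s}\,G,\qquad
m(a)=\lambda_a\exp\big(-(\lambda_a-1)\cE\big),
\]
where $\lambda_a=(Ka)^{1/(1-\alpha)}\ge1$. For $a\in[1/K,K+1]$, with $C=C(\alpha,K)$,
\begin{equation}\label{eq:m}
0\le m(a)\le C,\qquad |m'(a)|+|m''(a)|\le C(1+\cE)^2.
\end{equation}
Under the measure $m(a)\,d\PP$, the variable $\cE$ is exponential with rate $\lambda_a$, so $r_s$ has the law of $\bar S_{as}$. Hence, for $\varphi\in\cB$ and $a\in[1/K,K]$,
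\begin{equation}\label{eq:weights}
Q_{as}\varphi(x)=\E[m(a)\varphi(x_s)],\qquad
AQ_{as}\varphi(x)=s^{-1}\E[m'(a)\varphi(x_s)].
\end{equation}
The second identity is the right derivative of the first in $a$, which exists uniformly in $x$ by \eqref{eq:m}. The weights do not depend on $d$, and the point $x_s$ does not depend on $a$.

For space-time points $z,z'$ and $p,p'\in\R^2$, define the Taylor remainder
\[
\cR(z,p;z',p')=F(z',p')-F(z,p)-\nabla_pF(z,p)\cdot(p'-p).
\]
Fix $z=(t,x)$ and freeze $(c,a)=\nabla_pF(z,v(z))$. Put $\varrho(z')=\cR(z,v(z);z',v(z'))$ and $H(z')=F(z',v(z'))-cu(z')$. In the proof of Theorem \ref{thm:main} we show that, for $0<\tau\le t\wedge1$,
\begin{equation}\label{eq:rep}
\begin{aligned}
w(t,x)={}&Q_{a\tau}w(t-\tau)(x)+\int_0^\tau AQ_{as}\varrho(t-s)(x)\,ds\\
&+\int_0^\tau Q_{as}(cw+JH)(t-s)(x)\,ds.
\end{aligned}
\end{equation}

\subsection{The truncated random map}
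Let $R$ and $\theta$ be the constants of Theorem \ref{thm:reg} below; they depend only on $\alpha,K,T$. Given parameters $\ell\ge1$ and $\eta\in(0,1/2]$, put
\[
\tau_0=\eta^{1/\theta}\ell^{-\alpha},\qquad b_s=R(s+\ell r_s)^\theta.
\]
Let $[\,\cdot\,]_b$ denote the projection of each coordinate onto $[-b,b]$.

A \emph{draw} consists of the independent variables $\Theta,\cE,G,(\chi,e),U_1,U_2,r_*$. Here $U_1,U_2$ are uniform on $(0,1)$, and $r_*$ has law $k_\alpha^{-1}(r\wedge1)\nu(dr)$, with normalizing constant $k_\alpha$. A draw maps a function $V:[0,T]\times\R^d\to\R^2$ to a function $\Phi[V]=(\Phi^1,\Phi^2)$ as follows.

At $t=0$, let $\Phi^1=g(x)$ and
\begin{equation}\label{eq:Phi0}
\Phi^2=k_\alpha\frac{g(x+\sqrt{r_*}G)+g(x-\sqrt{r_*}G)-2g(x)}{2(r_*\wedge1)}
+\chi\big(g(x+e)-g(x)\big).
\end{equation}
At $t>0$, let $\tau=t\wedge\tau_0$ and $s=\tau U_1^{1/\theta}$, and form the six points
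\begin{align*}
z_0&=(t,x),& z_1&=(t-\tau,x_\tau),& z_2&=(t-\tau,x),\\
z_3&=(t-s,x_s),& z_4&=(t-s,x_s+e),& z_5&=(tU_2,x).
\end{align*}
Set $p_j=(y_j,i_j)=[V(z_j)]_R$, $(c,a)=\nabla_pF(z_0,p_0)$ and $H_j=F(z_j,p_j)-cy_j$. Then
\begin{equation}\label{eq:Phi}
\Phi^1=g(x)+tF(z_5,p_5),\qquad \Phi^2=T_1+T_2+T_3,
\end{equation}
where
\begin{align*}
T_1&=i_2+m(a)\,[i_1-i_2]_{b_\tau},\\
T_2&=\frac{m'(a)}{\theta U_1}\,\cR\big(z_0,p_0;z_3,\,p_0+[p_3-p_0]_{b_s}\big),\\
T_3&=\frac{s\,m(a)}{\theta U_1}\big(c\,i_3+\chi(H_4-H_3)\big).
\end{align*}
These three terms correspond to the three terms of \eqref{eq:rep}. The factor $s/(\theta U_1)$ is the reciprocal of the density of $s$.

\subsection{Multilevel iteration}
Fix an integer $M>25$. Following the MLP construction \cite{HJKNW,GJW}, let $V_0=0$ and, for $n\ge1$,
\begin{equation}\label{eq:MLP}
V_n=\frac1{M^n}\sum_{j=1}^{M^n}\Phi_{0,j}[0]
+\sum_{l=1}^{n-1}\frac1{M^{n-l}}\sum_{j=1}^{M^{n-l}}
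\Big(\Phi_{l,j}\big[V_l^{l,j}\big]-\Phi_{l,j}\big[\widehat V_{l-1}^{l,j}\big]\Big).
\end{equation}
Here $\Phi_{l,j}$, $V_l^{l,j}$ and $\widehat V_{l-1}^{l,j}$ are mutually independent copies of $\Phi$, $V_l$ and $V_{l-1}$. The value $V_n(t,x)$ is computed recursively, only at the points that are needed.

We count cost in \emph{calls}, that is, evaluations of $\Phi$ at one point from given values $V(z_0),\dots,V(z_5)$. A call uses a bounded number of evaluations of $g,F,\nabla_pF$, one sample of $(\chi,e)$, and $O(d)$ scalar random numbers and elementary operations.

\begin{remark}
The operator $AQ_{as}$ has norm of order $1/s$, which is not integrable. The truncation in $T_2$ makes the Lipschitz constant of the remainder of order $(\ell^\alpha s)^\theta$, however inaccurate $V$ is. This removes the singularity. Theorem \ref{thm:reg} guarantees that the truncation hardly affects the true solution.
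\end{remark}

\section{Convergence Analysis}\label{sec:analysis}

\subsection{Preliminaries}
The letter $C$ denotes constants that depend only on $\alpha,K,T$, and $|\cdot|$ is the Euclidean norm. We assume the following.

\begin{enumerate}[label=\textup{(A\arabic*)}]
\item\label{A1} $|\chi|\le K$.
\item\label{A2} $g\in C^2(\R^d)$, and $|g|$, $|\nabla g|$, $|\Delta g|$ and the Hilbert--Schmidt norm of $\nabla^2g$ are at most $K$.
\item\label{A3} $F,F_t,F_y,F_i$ are $K$-Lipschitz in each of $t,x,y,i$. Moreover $|F(t,x,0,0)|\le K$ and $F_i\ge1/K$.
\item\label{A4} $|\Delta_x\Psi|\le K$ in the sense of distributions, for $\Psi\in\{F,F_y,F_i\}$.
\end{enumerate}

We use that $\PP(S>z)\le Cz^{-\alpha}$ and $\PP(S\le z)>0$ for all $z>0$. We also need four standard Gaussian facts. The first follows from Gaussian integration by parts, and the second from mollification and It\^o's formula. The last two are the Gaussian Poincar\'e and concentration inequalities \cite{Le}.

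\begin{lemma}[Gaussian estimates]\label{lem:gauss}
Let $\varphi\in\cB$ and $r>0$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $P_r\varphi$ is Lipschitz with constant $\|\varphi\|/\sqrt r$.
\item If $\varphi$ is $K$-Lipschitz and $|\Delta\varphi|\le K$, then $\|P_r\varphi-\varphi\|\le Kr$ and $\E|\varphi(x+B_r)-\varphi(x)|\le K(r+\sqrt r)$.
\item If $\varphi\in C^1$, then $\operatorname{Var}\varphi(G)\le\E|\nabla\varphi(G)|^2$.
\item If $|\varphi(x)-\varphi(x')|\le|x-x'|^{2\theta}$ for all $x,x'$, and $\ell>0$, then $\varphi(x+B_r)$ lies within $(2\ell r)^\theta$ of its median with probability at least $1-\exp(-\ell)$.
\end{enumerate}
\end{lemma}

For $\xi>0$, let $A_\xi=\int_\xi^\infty(P_r-1)\nu(dr)$. This is a bounded operator on $\cB$.

\begin{lemma}[Maximum principle]\label{lem:max}
Let $L$ be one of the generators $A$, $A_\xi$, $\frac12\Delta$ on $\cB$. Let $\varphi\in C^1([0,T];\cB)$ take values in $D(L)$ and satisfy $|\partial_t\varphi-aL\varphi|\le k(t)$, where $0\le a(t,x)\le K$ and $k$ is continuous. Then $\|\varphi(t)\|\le\|\varphi(0)\|+\int_0^tk(s)ds$.
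\end{lemma}

\begin{proof}
Put $\psi(t)=\sup_x\varphi(t,x)$ and choose $x_n$ with $\varphi(t,x_n)\to\psi(t)$. The function $L\varphi(t)$ is the uniform limit of $h^{-1}(\exp(hL)-1)\varphi(t)$, and $\exp(hL)$ is a Markov operator. Hence $\limsup_nL\varphi(t,x_n)\le0$, and so $\psi(t-h)\ge\psi(t)-hk(t)-o(h)$. Since $\psi$ is Lipschitz, $\psi'\le k$ almost everywhere. Apply the same argument to $-\varphi$.
\end{proof}

\subsection{Dimension-free regularity}
We begin with a linear estimate. It does not depend on any modulus of continuity of the coefficient.

\begin{proposition}\label{prop:lin}
There are $\gamma\in(0,1)$ and $C$, depending only on $\alpha$ and $K$, with the following property. Let $q\in C^1([0,T];\cB)$ solve $\partial_tq=aA_\xi q+h$, where $a,h$ are continuous, $1/K\le a\le K$, $|q|\le1$ and $|h|\le1/T$. Then for $0<t\le T$, $0\le s\le t$ and $r\ge0$,
\[
\|P_rq(t-s)-q(t)\|\le C\Big(\frac{s+r^\alpha+\xi^\alpha}{t}\Big)^\gamma.
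\]
\end{proposition}

\begin{proof}
{\bf Step 1: Reduction to one dimension.}
For a continuous path $\omega:[0,\infty)\to\R^d$, let $W^\omega$ be the bounded solution on $[0,T]\times[0,\infty)$ of
\begin{equation}\label{eq:lift}
\begin{aligned}
\partial_tW(t,r)&=a(t,\omega_r)\int_\xi^\infty\big(W(t,r+z)-W(t,r)\big)\nu(dz)+h(t,\omega_r),\\
W(0,r)&=q(0,\omega_r).
\end{aligned}
\end{equation}
Since $\nu((\xi,\infty))<\infty$, Picard iteration shows that $W^\omega$ exists, is unique, is bounded uniformly in $\omega$ and is jointly measurable. Uniqueness gives $W^\omega(t,r)=W^{\omega_{r+\cdot}}(t,0)$.

Put $\bar q(t,x)=\E W^{x+B}(t,0)$. By the Markov property, $\E W^{x+B}(t,r)=P_r\bar q(t)(x)$. Now take expectations in the time-integrated form of \eqref{eq:lift} at $r=0$. There the coefficient $a(t,\omega_0)=a(t,x)$ is deterministic, so $\bar q$ solves the same integral equation as $q$. Gronwall's lemma gives $\bar q=q$, and therefore
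\begin{equation}\label{eq:average}
P_rq(t)(x)=\E W^{x+B}(t,r).
\end{equation}
It remains to bound $|W^\omega(t-s,r)-W^\omega(t,0)|$ uniformly in $\omega$.

{\bf Step 2: Exit distributions.}
Fix $\omega$ and $t$, and write $W=W^\omega$. Given $(t',r')$, let $(Y_\sigma)_{0\le\sigma\le t'}$ be the increasing jump process that starts at $r'$ and has jump kernel
\[
a(t'-\sigma,\omega_{Y_{\sigma-}})\mathbf 1_{\{z>\xi\}}\nu(dz).
\]
Its jump rate is bounded, so Dynkin's formula gives
\begin{equation}\label{eq:dynkin}
\big|W(t',r')-\E W(t'-\sigma_*,Y_{\sigma_*})\big|\le\E\sigma_*/T
\end{equation}
for stopping times $\sigma_*\le t'$. In particular $|W|\le2$. We construct $Y$ by thinning the jumps of $(\bar S_{K\sigma})_{\sigma\geq0}$, so that $Y_\sigma\le r'+\bar S_{K\sigma}$.

For $\rho>0$, let $\cC_\rho=[(t-\rho)^+,t]\times[0,\rho^{1/\alpha}]$. Suppose that $\xi^\alpha\le\rho\le t$ and $(t',r')\in\cC_{\rho/2}$; in particular $r'\le\rho^{1/\alpha}/2$. Stop the process $(t'-\sigma,Y_\sigma)$ when its second coordinate exceeds $\rho^{1/\alpha}$ or its first coordinate reaches $t-\rho$. This takes time at most $\rho$. Let $\mu$ be the law of the stopped position. It has two properties.

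First, the stopped position $(t'',r'')$ lies in $\cC_{L\rho}$, where $L=\max(1,(r'')^\alpha/\rho)$. By scaling,
\begin{equation}\label{eq:tail}
\mu(L>l)\le\PP\big((\tfrac12+\bar S_K)^\alpha>l\big)\le C_1/l,\qquad l\ge1,
\end{equation}
with $C_1=C_1(\alpha,K)$.

Second, with probability at least $\kappa_0=\PP(\bar S_K\le1/2)>0$, the process $Y$ does not exceed $\rho^{1/\alpha}$ before the first coordinate reaches $t-\rho$. Consider
\[
\mathcal D=[t-\rho,t-\rho/2]\times[2\rho^{1/\alpha},3\rho^{1/\alpha}].
\]
A jump from $\cC_\rho$ into $\mathcal D$ has size between $\rho^{1/\alpha}\ge\xi$ and $3\rho^{1/\alpha}$. By the compensation formula, $\mu$ dominates $\kappa_0K^{-1}c_\alpha(3\rho^{1/\alpha})^{-1-\alpha}$ times Lebesgue measure on $\mathcal D$. The area of $\mathcal D$ is $\rho^{1+1/\alpha}/2$. Hence
\begin{equation}\label{eq:doeblin}
\mu\ge\kappa\,\mathrm{Unif}(\mathcal D)
\end{equation}
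for some $\kappa=\kappa(\alpha,K)\in(0,1/2]$.

{\bf Step 3: Decay of oscillation.}
Let $O(\rho)$ be the oscillation of $W$ on $\cC_\rho$. Take two starting points in $\cC_{\rho/2}$ and subtract their formulas \eqref{eq:dynkin}. The common part \eqref{eq:doeblin} cancels. After normalizing the two remaining measures, we obtain
\begin{equation}\label{eq:osc}
O(\rho/2)\le(1-\kappa)\,\E\,O(\bar L\rho)+2\rho/t,\qquad \xi^\alpha\le\rho\le t.
\end{equation}
Here $\bar L\ge1$ is a variable with $\PP(\bar L>l)=\min(1,4C_1/l)$ for $l\ge1$. By \eqref{eq:tail}, it stochastically dominates the larger of the two values of $L$.

We have $\E\bar L^\gamma\le1+4C_1\gamma/(1-\gamma)$. Choose $\gamma\in(0,1)$ so small that
\[
(1-\kappa)\,\E\bar L^\gamma\le2^{-\gamma}-\kappa/2.
\]
We claim that $O(\rho)\le(8/\kappa)(\rho/t)^\gamma$ for all $\rho\ge\xi^\alpha$. For $\rho\ge t/2$ this follows from $O\le4$. If it holds at all scales larger than or equal to $\rho$, where $\xi^\alpha\le\rho\le t$, then \eqref{eq:osc} gives
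\[
O(\rho/2)\le\frac8\kappa\Big(2^{-\gamma}-\frac\kappa2\Big)\Big(\frac\rho t\Big)^\gamma+\frac{2\rho}t
\le\frac8\kappa\Big(\frac{\rho}{2t}\Big)^\gamma.
\]
The claim follows by induction over dyadic ranges of $\rho$. Take $\rho=s+r^\alpha+\xi^\alpha$ and use \eqref{eq:average}.
\end{proof}

\begin{theorem}[Dimension-free regularity]\label{thm:reg}
Under \ref{A1}--\ref{A4}, equation \eqref{eq:PIDE} has a unique solution. There are $R\ge1$ and $\theta\in(0,\alpha/12]$, depending only on $\alpha,K,T$, such that $v=(u,Iu)$ satisfies
\begin{equation}\label{eq:holder}
|v|\le R,\qquad |v(t,x)-v(t',x')|\le R\big(|t-t'|+|x-x'|^2\big)^\theta.
\end{equation}
Moreover, for all $0\le s\le t\le T$, $x\in\R^d$, $r>0$ and $\ell\ge1$,
\begin{equation}\label{eq:conc}
\PP\Big(|v(t-s,x+B_r)-v(t,x)|>R(s+\ell r)^\theta\Big)\le\exp(-\ell).
\end{equation}
\end{theorem}

Since $|B_r|^2$ is about $dr$, estimate \eqref{eq:conc} does not follow from \eqref{eq:holder}.

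\begin{proof}
{\bf Step 1: Uniqueness and uniform bounds.}
The difference $\varphi$ of two solutions satisfies $|\partial_t\varphi-aA\varphi|\le C\|\varphi(t)\|$ for some $a(t,x)\in[1/K,K]$. Lemma \ref{lem:max} and Gronwall's lemma give uniqueness.

Let $I_\xi=A_\xi+J$. With $I_\xi$ in place of $I$, equation \eqref{eq:PIDE} is an ordinary differential equation in $\cB$ with a globally Lipschitz right-hand side. Let $u^\xi$ be its solution, and put $w^\xi=I_\xi u^\xi$ and $q^\xi=\partial_tu^\xi$. By \ref{A3}, $q^\xi\in C^1([0,T];\cB)$ and
\begin{equation}\label{eq:q}
\partial_tq^\xi=F_iA_\xi q^\xi+h,\qquad h=F_iJq^\xi+F_yq^\xi+F_t.
\end{equation}
Lemma \ref{lem:gauss}(b) gives $\|P_rg-g\|\le C(r\wedge1)$. Thus $\|I_\xi g\|\le C$ and $\|q^\xi(0)\|\le C$. By Lemma \ref{lem:max} and Gronwall's lemma, $q^\xi$ is bounded by $C$. The same then holds for $h$ and $u^\xi$, and for $w^\xi$ because $F_i\ge1/K$.

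{\bf Step 2: The initial layer.}
Let $r\le1$, and split the integral defining $A_\xi g$ at $\sqrt r$. The lower part has norm at most $Cr^{(1-\alpha)/2}$. The upper part together with $Jg$ is the convolution of $g$ with a measure of total variation at most $Cr^{-\alpha/2}$. Lemma \ref{lem:gauss}(b) therefore gives
\[
\E|I_\xi g(x+B_r)-I_\xi g(x)|\le Cr^{(1-\alpha)/2}.
\]
Apply Lemma \ref{lem:gauss}(b) also to $g$ and to $F(0,\cdot,p)$ with $p=(g(x),I_\xi g(x))$. We obtain
\begin{equation}\label{eq:q0}
\|P_rq^\xi(0)-q^\xi(0)\|\le Cr^{(1-\alpha)/2}.
\end{equation}
For $0<t\le1\wedge T$, put $\psi=t^{-1}\int_0^tP_rq^\xi(0)\,dr$. Then $\|P_r\psi-\psi\|\le C\min(1,r/t)$, so $\|A_\xi\psi\|\le Ct^{-\alpha}$. Lemma \ref{lem:max}, applied to $q^\xi-\psi$, yields
\begin{equation}\label{eq:layer}
\|q^\xi(t)-q^\xi(0)\|\le2\|q^\xi(0)-\psi\|+Ct^{1-\alpha}\le Ct^{(1-\alpha)/2}.
\end{equation}

Let $\rho=s+r^\alpha+\xi^\alpha\le1$. If $t\ge\sqrt\rho$, apply Proposition \ref{prop:lin} to a fixed multiple of $q^\xi$. If $t<\sqrt\rho$, use \eqref{eq:q0} and \eqref{eq:layer}. With $\gamma_1=\min(\gamma/2,(1-\alpha)/4)$, both cases give
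\begin{equation}\label{eq:global}
\|P_rq^\xi(t-s)-q^\xi(t)\|\le C(s+r^\alpha+\xi^\alpha)^{\gamma_1}.
\end{equation}
By boundedness, this holds for all $0\le s\le t\le T$ and $r\ge0$. Taking $s=0$ and $r=|x-x'|$, and using Lemma \ref{lem:gauss}(a), we also get
\begin{equation}\label{eq:space}
|q^\xi(t,x)-q^\xi(t,x')|\le C(|x-x'|^\alpha+\xi^\alpha)^{\gamma_1}+C|x-x'|^{1/2}.
\end{equation}

{\bf Step 3: Existence.}
By \eqref{eq:global}, \eqref{eq:space} and the Arzel\`a--Ascoli theorem, $q^\xi\to q$ locally uniformly along a sequence $\xi\to0$. The limit satisfies both estimates with $\xi=0$. Also $u^\xi\to u=g+\int_0^tq\,ds$. Since $F_i\ge1/K$, the functions $w^\xi$ converge locally uniformly to the function $w$ determined by $q=F(t,x,u,w)$. For the same reason, with $v=(u,w)$,
\begin{equation}\label{eq:invert}
\begin{aligned}
|w(z')-w(z)|\le C\big(&|q(z')-q(z)|+|u(z')-u(z)|\\
&+|F(z',v(z))-F(z,v(z))|\big).
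\end{aligned}
\end{equation}
This proves \eqref{eq:holder} with $\theta=\alpha\gamma_1/3\le\alpha/12$.

The semigroup $Q^\xi$ generated by $A_\xi$ is obtained from $Q$ by deleting the jumps of $\bar S$ smaller than $\xi$, so its transition laws converge weakly to those of $Q$. We may therefore pass to the limit pointwise in
\[
Q^\xi_su^\xi(t)-u^\xi(t)=\int_0^sQ^\xi_{s'}(w^\xi-Ju^\xi)(t)\,ds'.
\]
As $(w-Ju)(t)\in\cB$, we conclude that $u(t)\in D(A)$ and $Iu=w$. So $u$ is a solution.

{\bf Step 4: Gaussian increments.}
Fix $(t,x)$, and let $\varphi$ be any of $q(t)$, $u(t)$ and $F(t,\cdot,v(t,x))$. Then $\varphi$ is $2\theta$-H\"older with constant $C$, and $\|P_r\varphi-\varphi\|\le Cr^\theta$. Integrating the tail in Lemma \ref{lem:gauss}(d) shows that the mean and the median of $\varphi(x+B_r)$ differ by at most $Cr^\theta$. Thus, for $\ell\ge1$,
\[
\PP\big(|\varphi(x+B_r)-\varphi(x)|>C(\ell r)^\theta\big)\le\exp(-3\ell)\le\tfrac13\exp(-\ell).
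\]
A union bound, \eqref{eq:invert} and the time regularity in \eqref{eq:holder} give \eqref{eq:conc}, after $R$ is enlarged.
\end{proof}

\subsection{Error and cost of the scheme}

\begin{theorem}[No curse of dimensionality]\label{thm:main}
Assume \ref{A1}--\ref{A4}, and let $\delta>0$. There is a constant $C_\delta$, depending only on $\alpha,K,T,\delta$, with the following property. For every $\varepsilon\in(0,1)$ one can choose $M,N,\ell,\eta$, depending only on $\alpha,K,T,\delta,\varepsilon$, so that
\[
\sup_{(t,x)\in[0,T]\times\R^d}\E\big|V_N(t,x)-(u,Iu)(t,x)\big|^2\le\varepsilon^2,
\]
and computing $V_N(t,x)$ takes at most $C_\delta\varepsilon^{-2-\delta}$ calls.
\end{theorem}

\begin{proof}
We estimate the increments in Step 1, the bias of $\Phi$ in Step 2 and its Lipschitz constant in Step 3. Step 4 treats the recursion \eqref{eq:MLP}. The constants $C$ do not depend on $M,N,\ell,\eta$.

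{\bf Step 1: Increments.}
Fix $(t,x)$ with $t>0$, and let $\E_G$ denote integration over $G$ alone. Put $Z=(1+\cE)^2(1+S)^\theta$. Since $4\theta<\alpha$, the Cauchy--Schwarz inequality gives $\E Z^2\le C$. If $s\le\tau_0$, then $\ell^\alpha s\le1$ and $\ell r_s\le(\ell^\alpha s)^{1/\alpha}S\le\ell^\alpha sS$. Hence
\begin{equation}\label{eq:b}
(1+\cE)^2b_s\le R(\ell^\alpha s)^\theta Z.
\end{equation}
For $0<s\le t\wedge1$, define
\[
D_s=\max_{\Psi\in\{F,F_y,F_i\}}\ \sup_{p\in[-R,R]^2}|\Psi(t-s,x_s,p)-\Psi(t,x,p)|\le C.
\]
If $r_s\le1$, cover the square by a grid of mesh $r_s^{1/6}$, and apply Lemma \ref{lem:gauss}(b) at each of its $O(r_s^{-1/3})$ points. This gives $\E_GD_s\le C(s+r_s)^{1/6}$, which is trivial if $r_s>1$. We combine this with $D_s\le C$ and $2\theta\le1/6$, and we integrate the tail \eqref{eq:conc}. The result is
\begin{equation}\label{eq:incr}
\E_GD_s^2+\E_G|v(t-s,x_s)-v(t,x)|^2\le C(s+r_s)^{2\theta}\le Cs^{2\theta}(1+S)^{2\theta}.
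\end{equation}

{\bf Step 2: Representation and bias.}
In the notation of \eqref{eq:rep}, the equation reads $\partial_tu=aAu+aJu+cu+\varrho+k$ with a constant $k$. For $0<h<\tau$, Duhamel's formula gives
\[
Q_{ah}u(t-h)=Q_{a\tau}u(t-\tau)+\int_h^\tau Q_{as}(aJu+cu+\varrho+k)(t-s)\,ds.
\]
Apply the closed operator $I$. It commutes with $Q$ and $J$, and it passes under the integral because $AQ_{as}$ has norm at most $C/s$. Moreover $Ik=0$ and $J(aw+\varrho)=JH$. We obtain \eqref{eq:rep} with $Q_{ah}w(t-h)(x)$ on the left and integrals over $(h,\tau)$. Now
\[
|\varrho(t-s,x_s)|\le D_s+C|v(t-s,x_s)-v(t,x)|,
\]
so \eqref{eq:m}, \eqref{eq:weights} and \eqref{eq:incr} give $|AQ_{as}\varrho(t-s)(x)|\le Cs^{\theta-1}$. Letting $h\to0$ proves \eqref{eq:rep}.

Take $V=v$, on which $[\,\cdot\,]_R$ has no effect. Clearly $\E\Phi^1=u(t,x)$. Without the truncations at $b_\tau$ and $b_s$, formulas \eqref{eq:weights} and \eqref{eq:rep} would give $\E\Phi^2=w(t,x)$. Given all variables except $G$, each truncation is active with probability at most $\exp(-\ell)$, by \eqref{eq:conc}. The first therefore changes $\E T_1$ by at most $C\exp(-\ell)$. For the second, note that $\cR$ is $C$-Lipschitz in $p'$ and that $1/U_1=(\tau/s)^\theta$. By \eqref{eq:incr} and the Cauchy--Schwarz inequality, it changes $\E T_2$ by at most $C\exp(-\ell/2)\,\E[(\tau/s)^\theta s^\theta Z]$. At $t=0$, formula \eqref{eq:Phi0} is unbiased. Altogether,
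\begin{equation}\label{eq:bias}
\sup_{t,x}\big|\E\Phi[v](t,x)-v(t,x)\big|\le C\exp(-\ell/2).
\end{equation}

{\bf Step 3: Contraction.}
Fix the draw and $t>0$, and regard \eqref{eq:Phi} as a function of $p_0,\dots,p_5\in[-R,R]^2$.

The point $p'=p_0+[p_3-p_0]_{b_s}$ is a $C$-Lipschitz function of $(p_0,p_3)$. The pair $(p_0,p')$ lies in the convex set where both points belong to $[-R,R]^2$ and $|p'-p_0|\le\sqrt2\,b_s$. On this set $|\cR(z_0,p_0;z_3,p')|\le D_s+Cb_s$. Along a segment in this set, the derivative of $\cR$ is, almost everywhere,
\[
\big(\nabla_pF(z_3,p')-\nabla_pF(z_0,p_0)\big)\cdot\dot p'
-(\dot c,\dot a)\cdot(p'-p_0),
\]
where $|(\dot c,\dot a)|\le C|\dot p_0|$. So $\cR$ is $C(D_s+b_s)$-Lipschitz there. By \eqref{eq:m}, both the size and the Lipschitz constant of $T_2$ are at most
\[
C(\tau/s)^\theta(1+\cE)^2(D_s+b_s).
\]
By \eqref{eq:b} and \eqref{eq:incr}, the $L^2$ norm of this variable given $U_1$ is at most $C(\ell^\alpha\tau)^\theta\le C\eta$.

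The term $T_1$ is bounded by $C$ and is $C$-Lipschitz in $(p_1,p_2)$. Its Lipschitz constant in $p_0$ is at most $C(1+\cE)^2b_\tau$, which has $L^2$ norm at most $C\eta$. Since $s/U_1\le\tau\le\eta$, the size and the Lipschitz constant of $T_3$ are at most $C\eta(1+\cE)^2$. Finally, $\Phi^1$ is bounded by $C$ and is $Ct$-Lipschitz in $p_5$.

Define $\varpi(0)=1$ and $\varpi(t)=\eta^{-1-t/\tau_0}$ for $t>0$. For a measurable random field $V$, put
\[
\|V\|_*=\sup_{t,x}\varpi(t)^{-1}\big(\E|V(t,x)|^2\big)^{1/2}.
\]
The weight is increasing. Since $\eta\le1/2$ and $\tau_0\le\eta^2$, it satisfies
\[
\varpi(t-\tau)\le\eta\,\varpi(t),\qquad
\int_0^t\varpi(t')^2dt'\le\tau_0\,\varpi(t)^2\le\eta^2\varpi(t)^2\qquad(t>0).
\]
Let the pair $(V,V')$ be independent of the draw. The points $z_j$ and the Lipschitz bounds above depend only on the draw and on $(t,x)$. Conditioning on the draw, we find that the $L^2$ norm of $(\Phi[V]-\Phi[V'])(t,x)$ is at most
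\[
C\Big(\eta\,\varpi(t)+\varpi(t-\tau)+\Big(\int_0^t\varpi(t')^2dt'\Big)^{1/2}\Big)\|V-V'\|_*.
\]
At $t=0$ the difference vanishes. Hence there is $C_0=C_0(\alpha,K,T)\ge1$ with
\begin{equation}\label{eq:contr}
\|\Phi[V]-\Phi[V']\|_*\le C_0\eta\,\|V-V'\|_*.
\end{equation}

We also have $\|\Phi[0]\|_*\le C$. For $t>0$ this follows from the size bounds above. For $t=0$ and $r_*\ge1$, \eqref{eq:Phi0} is bounded. For $r_*<1$, its numerator is an even function of $G$ whose mean has size at most $Cr_*$. Its gradient is odd and so has mean zero. Two applications of Lemma \ref{lem:gauss}(c), together with \ref{A2}, bound its variance by $Cr_*^2$.

{\bf Step 4: The multilevel recursion.}
Given $M$ and $N\ge1$, choose
\[
\eta=\frac1{C_0\sqrt M},\qquad \ell=N\log M.
\]
Let $\mathsf e_n=\|V_n-v\|_*$. The expectations in \eqref{eq:MLP} telescope to $\E V_n=\E\Phi[V_{n-1}]$. We bound the bias by \eqref{eq:bias} and \eqref{eq:contr}, and each centered sum by independence. For $1\le n\le N$ this gives
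\begin{equation}\label{eq:rec}
\mathsf e_n\le CM^{-n/2}+M^{-1/2}\mathsf e_{n-1}
+\sum_{l=1}^{n-1}M^{-(n-l+1)/2}(\mathsf e_l+\mathsf e_{l-1}).
\end{equation}
Thus $\mathsf x_n=M^{n/2}\mathsf e_n$ satisfies $\mathsf x_0\le R$ and $\mathsf x_n\le C+3\sum_{l<n}\mathsf x_l$. It follows that $\mathsf x_n\le C4^n$.

Let $C_M$ denote constants that may also depend on $M$. Since $\tau_0=\eta^{1/\theta}\ell^{-\alpha}$, we have $\varpi(T)\le\exp(C_MN^\alpha)$. Because $\alpha<1$,
\begin{equation}\label{eq:error}
\sup_{t,x}\big(\E|V_N-v|^2\big)^{1/2}\le C\varpi(T)\Big(\frac4{\sqrt M}\Big)^N\le C_M\Big(\frac5{\sqrt M}\Big)^N.
\end{equation}
The maximal number $\mathsf c_n$ of calls satisfies $\mathsf c_0=0$ and
\[
\mathsf c_n\le M^n+\sum_{l=1}^{n-1}M^{n-l}(2+6\mathsf c_l+6\mathsf c_{l-1}).
\]
So $M^{-n}\mathsf c_n\le3+12\sum_{l<n}M^{-l}\mathsf c_l$, and $\mathsf c_N\le3(13M)^N$. Choose $M$ so large that $13M\le(\sqrt M/5)^{2+\delta}$. Then take the least $N\ge1$ for which the right-hand side of \eqref{eq:error} is at most $\varepsilon$.
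\end{proof}

\subsection{One network for the solution and the nonlocal term}
We pass from the scheme to a network by fixing a realization, as in \cite{HJKN,NNW}. The size of a network is its number of nonzero parameters. Skip connections are allowed; removing them changes the size only polynomially.

\begin{corollary}\label{cor:nn}
Assume \ref{A1}--\ref{A4}, and let $k\ge1$ satisfy $\E|e|^{1/k}\le kd^k$. Suppose that, for every $\zeta\in(0,1)$, ReLU networks of size at most $k(d/\zeta)^k$ approximate $g,F,F_y,F_i$ within $\zeta$ for $t\in[0,T]$ and $|x|,|p|\le1/\zeta$. Then there is $k'=k'(\alpha,K,T,k)$ with the following property. For every $t\in[0,T]$, $\varepsilon\in(0,1)$ and probability measure $\mu$ on $[0,1]^d$, some ReLU network $\mathcal N:\R^d\to\R^2$ of size at most $k'(d/\varepsilon)^{k'}$ satisfies
\[
\int|\mathcal N(x)-(u,Iu)(t,x)|^2\mu(dx)\le\varepsilon^2.
\]
\end{corollary}

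\begin{proof}
Use the parameters of Step 4 with $\delta=1$; the level $N$ is fixed below. For $\Lambda\ge2$, call a draw \emph{tame} if $\cE$, $S$, $|G|$, $|e|$, $r_*$, $1/r_*$ and $1/U_1$ are all at most $\Lambda$. This fails with probability at most $Ckd^k\Lambda^{-\min(\alpha,1-\alpha,1/k)}$. A tame draw moves the spatial point by at most $2\Lambda^2$.

Fix a time and a tame draw. As a function of $x,V(z_0),\dots,V(z_5)$, the map $\Phi$ is built from a bounded number of the following operations:
\begin{itemize}
\item the data functions at translates of $x$;
\item projections onto intervals, which are exact ReLU networks;
\item sums and products of quantities bounded by $C\Lambda^C$;
\item the $C\Lambda^2$-Lipschitz functions $m,m'$ on $[1/K,K]$.
\end{itemize}
We approximate $m$, $m'$ and squares by piecewise linear interpolation, and we project the approximate value of $a$ onto $[1/K,K]$. This gives a network, of size polynomial in $d,\Lambda,M^N$, that is within $M^{-N/2}$ of $\Phi$ whenever $|x|\le\sqrt d+2N\Lambda^2$.

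Let $\widetilde\Phi$ equal this network for tame draws and such $x$, and let it equal $\Phi$ otherwise. Then $|\widetilde\Phi-\Phi|\le M^{-N/2}$ everywhere. Using $\widetilde\Phi$ in \eqref{eq:MLP} adds at most $3M^{-N/2}$ to the right-hand side of \eqref{eq:rec}. So the resulting field $\widetilde V_N$ satisfies \eqref{eq:error} with a larger constant. Take the least $N$ for which this bound is at most $\varepsilon/2$. Then $M^N$ and $\mathsf c_N$ are polynomial in $1/\varepsilon$.

By Markov's inequality, $\int|\widetilde V_N-v|^2(t,x)\mu(dx)\le\varepsilon^2$ with probability at least $3/4$. By a union bound, we can choose $\Lambda$ polynomial in $d/\varepsilon$ so that all draws are tame with probability at least $3/4$. Fix an outcome with both properties. The recursion has depth at most $N$, and its times and translations do not depend on $x$. Hence on $[0,1]^d$ the function $\widetilde V_N(t,\cdot)$ is a network made of at most $\mathsf c_N$ of the blocks above.
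\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Equations covered}
The choice $J=0$ gives the fractional Laplacian, with no rescaling in $d$. A bounded $\chi\ge0$ adds arbitrary compound Poisson jumps. The relativistic generators $\vartheta^\alpha-(\vartheta-\frac12\Delta)^\alpha$, $\vartheta>0$, are included because $\int(1-\exp(-\vartheta r))\nu(dr)=\vartheta^\alpha$. For $\alpha=1/2$ they generate the isotropic normal inverse Gaussian processes.

Assumption \ref{A2} holds uniformly in $d$ for a fixed $C_b^2$ function of finitely many coordinates. It also holds for $g_0(x/\sqrt d)$ if $g_0$, its gradient and the operator norm of its Hessian are uniformly bounded.

Assumptions \ref{A3} and \ref{A4} hold for the nonconvex function $F=i+\frac12\sin i$. They also hold for the Bellman equation of a controlled jump intensity,
\[
F=\max_{a_0\le a\le a_1}\big(ai-\tfrac12(a-1)^2\big)+h(x),
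\]
where $0<a_0<a_1$ and $h$ satisfies \ref{A2}.

Finally, let $\phi\in C^3(\R)$ have bounded derivatives and $\inf\phi'>0$, and let $w_0$ satisfy \ref{A2}. Take $J=0$, $g=0$ and $F=\phi(w_0(x)+i)$. Then $\bar w=w_0+Au$ satisfies $\bar w(t)=w_0+A\int_0^t\phi(\bar w)ds$. This is the integrated form of the fractional filtration equation $\partial_t\bar w+(-\frac12\Delta)^\alpha\phi(\bar w)=0$ studied in \cite{VPQR}. Theorem \ref{thm:main} computes its point values.

\subsection{The linear equation: the exponent two is optimal}
Let $F=i$ and $J=0$. Then $u(T,0)$ is the integral of $g$ against a smooth positive density. For fixed $d$, assumption \ref{A2} admits a ball of $C^2$ functions supported in the unit cube. By Bakhvalov's lower bound (see \cite{No}), a randomized algorithm with $n$ function values has worst-case integration error at least $c_dn^{-1/2-2/d}$ on such a ball. So accuracy $\varepsilon$ requires at least $c_d'\varepsilon^{-2d/(d+4)}$ evaluations. No exponent below $2$ is therefore valid in all dimensions.

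\subsection{The Laplacian: jumps are essential}
Theorem \ref{thm:reg} has no analogue at $\alpha=1$, because shocks form as $d\to\infty$.

\begin{proposition}\label{prop:shock}
Let $F(i)=i+\log(1+\exp i)$ and $T>0$. There are functions $g_d$, satisfying \ref{A2} with a common $K$, for which solutions of $\partial_tu_d=F(\frac12\Delta u_d)$, $u_d(0)=g_d$, cannot satisfy \eqref{eq:holder} for $v=(u_d,\frac12\Delta u_d)$ with $R$ and $\theta>0$ independent of $d$.
\end{proposition}

\begin{proof}
Let $g_d(x)=g_0(|x|^2/d)$ with $g_0\in C_c^\infty(3T,\infty)$. These functions satisfy \ref{A2} uniformly, and $|\nabla g_d|\le C/\sqrt d$. Apply Lemma \ref{lem:max} to the differences between $u_d$ and its rotations and translations. It shows that $u_d(t,x)=U_d(t,|x|^2/d)$ with $|U_d(t,r)-U_d(t,r')|\le C|\sqrt r-\sqrt{r'}|$.

Suppose that \eqref{eq:holder} holds uniformly. Then $\partial_tU_d$ is uniformly bounded, so a subsequence of $U_d$ converges locally uniformly to some $U$. The derivative $\partial_tU_d$ is within $O(h^\theta)$ of a time difference quotient of step $h$, uniformly in $d$. Hence it converges locally uniformly as well, and so does
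\[
F^{-1}(\partial_tU_d)=\partial_rU_d+\frac{2r}d\,\partial_r^2U_d.
\]
In the sense of distributions on $r>0$, the limit is $w=\partial_rU$. Thus $w$ is a continuous weak solution of $\partial_tw=\partial_rF(w)$ with $w(0)=g_0'$.

A continuous weak solution of a scalar conservation law with strictly convex flux is constant along characteristics \cite{Da}. Here these are the lines $r_0-tF'(g_0'(r_0))$. Since $1<F'<2$, they stay in $r>0$ for $r_0>3T$. If $g_0'$ varies steeply enough, two such lines with different values meet before time $T$. This is a contradiction.
\end{proof}

\section{Concluding remarks}

Under \ref{A1}--\ref{A4}, a nonlinearity in the full stable jump integral can be handled at nearly the Monte Carlo rate, with a number of data evaluations independent of the dimension. The reason is that the stable clock regularizes the equation along every Brownian path.

The result has limits. It concerns one nonlocal operator and no Brownian term. It needs a $C^{1,1}$ nonlinearity and a constant $K$ that does not grow with $d$. The constant $C_\delta$ given by the proof is very large, and we make no claim about practical efficiency. Corollary \ref{cor:nn} concerns the existence of a network and does not analyze training by gradient descent. Proposition \ref{prop:shock} rules out our regularity estimate at order two, but it is not a lower bound on computational cost.

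\end{document}
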